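# Persistent gradients on robust attractors of ReLU networks require fine tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning across long delays calls for recurrent neural networks (RNNs) whose gradients neither vanish nor explode. For piecewise-linear RNNs, Schmidt et al. obtained this property by tuning some of the units to form a linear manifold attractor. Smooth RNNs can obtain it without tuning, on quasi-periodic attractors that exist for parameter sets of positive measure. Here we show that discrete-time ReLU networks have no such alternative, whatever their width, their depth or the dimension of the attractor. We prove two theorems on exponentially attracting sets near which gradients are bounded. First, if the switching events along each orbit are transversal, the network locally contains an exact, autonomous, linear orthogonal memory subsystem, and all other directions are contracted. Second, for every fixed choice of weights, such a set consists of stable cycles unless the gain and bias lie in an exceptional set of Hausdorff codimension at least one. This bound is sharp. Hence, in almost every ReLU RNN, gradients near a noise-tolerant attractor either vanish exponentially or are unbounded.

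## 1 Introduction

Many tasks in machine learning and neuroscience require a dynamical system (DS) to retain information across a long delay. Three things may be asked of an RNN that does so. Its state should stay near an attractor when perturbed by noise. The Jacobians $\partial z_T/\partial z_t$ should be bounded from above and below, so that a learning signal crosses the delay. Finally, these properties should not depend on exact relations among the parameters.

Stable fixed points meet the first and third demands, but their gradients vanish (Bengio et al., 1994). Line and plane attractors meet the first two, but they must be finely tuned (Seung, 1996). Schmidt et al. (2021) used the latter mechanism in piecewise-linear RNNs (PLRNNs). Their regularizer pushes a subset of units toward the identity map and removes the biases and recurrent inputs of these units. Their Theorem 2 gives two-sided Jacobian bounds when this configuration holds exactly and the remaining units contract.

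This leaves open whether the tuning is necessary, and whether the memory has to be linear. For smooth activation functions, both answers are no. A tanh network with two units has, for a positive-measure set of parameters, an attracting circle on which it is differentiably conjugate to an irrational rotation (sect. 4.3). The phase on the circle then carries gradients forever. ReLU networks approximate such systems and have attracting circles and tori of their own, so one might expect the same of them.

We show that for ReLU networks the opposite is true. Theorem 1 recovers the block structure of Schmidt et al. from the behavior of the gradients, up to a change of coordinates and an orthogonal matrix. The only escape is an exact coincidence among switching events. Theorem 2 shows that the block structure and the coincidences both require fine tuning. The three demands are therefore incompatible. Both theorems hold for every continuous piecewise affine map in every dimension, and we do not assume that the attractor is a manifold or that the map is invertible.

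## 2 Related work

*Gradients and attractors in RNNs.* Mikhaeil et al. (2022) showed that Jacobians vanish near stable cycles and explode on chaotic attractors. For quasi-periodic attractors their Theorem 3 excludes exponential growth and decay, but does not decide whether the Jacobians stay bounded. Park et al. (2023), working mainly in continuous time, proposed periodic and quasi-periodic attractors as a source of persistent gradients that needs no fine tuning. Ságodi et al. (2024) showed that perturbed continuous attractors survive as slow manifolds, which gives memory over finite times. Mo (2026) derived neutral directions from exact symmetries. We know of no earlier result that derives the structure of the network, or the need for tuning, from bounded gradients on a general attractor.

*Piecewise affine dynamics.* The closest mathematical results concern circle homeomorphisms with two affine pieces. For irrational rotation number, Herman (1979) showed that the invariant measure is absolutely continuous exactly when the two break points lie on one orbit. Ghazouani (2018) showed that almost every such map is Morse–Smale, which in that setting is stronger than our conclusion. Glendinning et al. (2025) studied conjugacy of piecewise linear circle maps to rational rotations. Theorem 1 may be read as a counterpart of Herman's orbit condition for attractors of any dimension.

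Several of our tools are adapted from earlier work. Lemma 3 is a version with parameters of the multiplicity bounds of Buzzi (2001) and Kruglikov & Rypdal (2006). Combining such counts with parameter exclusion is an established method for piecewise contractions (Gaivão & Nogueira, 2020; Gaivão & Pires, 2024), where no neutral directions occur. Morris (2010) split bounded matrix cocycles over minimal systems into neutral and contracting parts; we obtain such a splitting directly. The semicontinuity argument in Lemma 5 is in the tradition of Gottschalk & Hedlund (1955).

## 3 Model formulation and theoretical analysis

### 3.1 Basic model formulation

During a delay, with noise omitted and any constant input absorbed into the bias, a PLRNN is the map
$$z_{t+1}=Az_t+W\phi(z_t)+h,\qquad z_t\in\mathbb R^M, \tag{1}$$
where $A$ is diagonal, $W$ is off-diagonal and $\phi$ is the ReLU. We treat the more general family
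$$z_{t+1}=F(z_t)=g\,G(z_t)+h,\qquad \theta=(g,h)\in(0,\infty)\times\mathbb R^M. \tag{2}$$
Here $g$ is a scalar gain, and $G$ is any fixed continuous piecewise affine map of $\mathbb R^M$ with finitely many pieces. This includes eq. 1, vanilla ReLU RNNs written in their preactivations, and RNNs whose transition map is a deep ReLU network.

Choose distinct hyperplanes $H_j=\{a_j=0\}$, finite in number, such that $G$ is affine on each closed chamber $\Omega_s$ of their arrangement. Write $G(z)=B_sz+b_s$ on $\Omega_s$, and $J_s=gB_s$. The row vector $u_j$ is the linear part of the affine function $a_j$. We put $N(z)=\operatorname{span}\{u_j:z\in H_j\}$.

An *itinerary* of an orbit $(z_t)$ is any sequence $w=(w_t)$ with $z_t\in\Omega_{w_t}$. A *contact* is a time at which $z_t$ lies on some $H_j$. Only at contacts is there a choice of $w_t$. Along an itinerary we write
$$J_{T,t}=J_{w_{T-1}}\cdots J_{w_t},\qquad J_{t,t}=I,$$
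and likewise $B_{T,t}$. In the absence of contacts, $J_{T,t}=\partial z_T/\partial z_t$. A *stable cycle* is a periodic orbit without contacts whose Jacobian over one period has spectral radius below 1. Fixed points are included.

### 3.2 Robust attractors

Manifold attractors need not be compact, and we also wish to consider open pieces of them. We therefore use a local definition.

**Definition 1.** A nonempty, locally compact set $\Lambda\subset\mathbb R^M$ is a *robust attractor* if it is a union of compact sets $Y$ with $F(Y)=Y$, and there are $K\ge1$ and $\xi\in(0,1)$ such that, for all $z$ in a neighborhood of $\Lambda$,
$$\operatorname{dist}(F^nz,\Lambda)\le K\xi^n\operatorname{dist}(z,\Lambda),\qquad n\ge0. \tag{3}$$

**Definition 2.** $\Lambda$ has *bounded sensitivity* if there is $K$ such that every point of $\Lambda$ has a neighborhood $U$ with
$$|F^ny-F^ny'|\le K|y-y'|,\qquad y,y'\in U\cap\Lambda,\quad n\ge0. \tag{4}$$

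Bounded sensitivity is a weak form of the absence of exploding gradients. It holds whenever $\|\partial z_n/\partial z_0\|\le K$ for all $n$ and almost all $z_0$ in a neighborhood of $\Lambda$, since each $F^n$ is continuous and piecewise affine.

Let $\mathcal T_y$ be the tangent cone of $\Lambda$ at $y$. It consists of all limits of $(y^{(i)}-y)/\varepsilon_i$ with $y^{(i)}\in\Lambda$ and $\varepsilon_i\downarrow0$. Under Definitions 1 and 2, $F$ is a homeomorphism of $\Lambda$ (Lemma 1), so each $y\in\Lambda$ has a two-sided orbit $y_t=F^ty$ in $\Lambda$. If this orbit has no contact at negative times, $\mathcal T_y$ is a linear space (Lemma 2).

**Definition 3.** Such a set $\Lambda$ is *transversal* if each of its orbits has finitely many contacts and the following holds. Whenever $y\in\Lambda$ has no contact at negative times, $w$ is an itinerary of $y$, and $\eta_t\in N(y_t)$ are not all zero,
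$$\sum_{t\ge0}\eta_tJ_{t,0}\quad\text{does not vanish identically on }\mathcal T_y. \tag{5}$$

Thus the switching conditions met by one orbit must be linearly independent along the attractor. On an invariant curve, for example, no orbit may meet two switching boundaries.

### 3.3 Theoretical analysis

Our first theorem describes the memory of the network. It holds for all parameter values.

**Theorem 1.** *Let $\Lambda$ be a transversal robust attractor of eq. 2 with bounded sensitivity, and let $\Lambda_0$ be a connected component of $\Lambda$. Then there are $p\ge1$, $k\ge0$, an orthogonal $k\times k$ matrix $O$, and affine coordinates $z=(m,c)\in\mathbb R^k\times\mathbb R^{M-k}$ such that $F^p(\Lambda_0)=\Lambda_0$ and, on a neighborhood of $\Lambda_0$,*
$$F^p(m,c)=\big(Om,\ \Psi(m,c)\big) \tag{6}$$
*for some piecewise affine $\Psi$. Along orbits starting in $\Lambda_0$, the Jacobians contract the $c$-directions exponentially. The set $\Lambda_0$ is locally a Lipschitz graph over an open set of values of $m$. If $k=0$, it is one point of a stable cycle.*

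*Proof.* See Suppl. sect. 6.1.5. $\square$

In eq. 6 the memory variables evolve by an isometry, receive no input from the other variables, and have no bias. These are the three properties encouraged by the three penalty terms of Schmidt et al. (2021), who take $O=I$.

The proof has two main steps. Each crossing of a switching boundary changes the Jacobian by a matrix of rank at most one. We show that this change must point in a contracted direction, so that the contracted subspace varies continuously on $\Lambda$. On the other hand, the first $n$ symbols of an itinerary determine this subspace with exponential accuracy, and there are only subexponentially many such words. Its range is therefore totally disconnected, and it is constant on $\Lambda_0$.

Our second theorem needs no transversality assumption.

**Theorem 2.** *For every continuous piecewise affine $G$ there is a set $\mathcal N\subset(0,\infty)\times\mathbb R^M$ of Hausdorff dimension at most $M$, hence of Lebesgue measure zero, with the following property. If $(g,h)\notin\mathcal N$, then every robust attractor of eq. 2 with bounded sensitivity is a union of stable cycles.*

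*Proof.* See Suppl. sect. 6.1.6. $\square$

Only the gain and the bias vary here. The weights may be sparse, symmetric, orthogonal or of low rank, or may have been produced by any training procedure.

Call a compact set $\Lambda=F(\Lambda)$ *noise tolerant* if there is $L$ such that, for all small $\varepsilon$, every sequence with $x_0\in\Lambda$ and $|x_{t+1}-F(x_t)|\le\varepsilon$ stays within $L\varepsilon$ of $\Lambda$.

**Corollary 2.1.** *Let $\theta\notin\mathcal N$ and let $\Lambda$ be noise tolerant. Then either the Jacobians $\partial z_n/\partial z_0$, $n\ge0$, are unbounded on every neighborhood of $\Lambda$, or $\Lambda$ is a finite union of stable cycles and they vanish exponentially near it.*

For attracting manifolds the conclusion holds along individual orbits.

**Corollary 2.2.** *Let $\theta\notin\mathcal N$. Suppose that the limit set of a bounded orbit is a robust attractor and a Lipschitz submanifold of positive dimension. Then $\sup_{T>t\ge0}\|J_{T,t}\|=\infty$ along every itinerary of this orbit.*

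This applies to every orbit converging to an exponentially attracting, Lipschitz, quasi-periodic torus. In the case left undecided by Mikhaeil et al. (2022), gradients on such tori are thus almost always unbounded.

**Corollary 2.3.** *The conclusions of Theorem 2 and Corollaries 2.1 and 2.2 hold for the PLRNN of eq. 1 for Lebesgue almost every $(A,W,h)$.*

The corollaries are proved in Suppl. sect. 6.1.7.

## 4 Examples

### 4.1 Manifold attractors

Take an exactly regularized PLRNN with $M_{\rm reg}$ memory units. Suppose that, at some memory value, the other units have a stable cycle and the full orbit has no contacts. The cycles at nearby memory values then form a transversal robust attractor with bounded sensitivity. Theorem 1 returns $k=M_{\rm reg}$ and $O=I$.

The dimension bound in Theorem 2 is sharp. For $A=-I$, $W=0$ and $g=1$, the set $\Lambda=\mathbb R^M$ is a robust attractor with bounded sensitivity for every $h$, and it contains no stable cycle.

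### 4.2 A ring with coincident switching events

Transversality cannot be dropped from Theorem 1. Let $\Lambda$ be the boundary of a square, and let $R$ be a piecewise affine retraction of a neighborhood onto $\Lambda$. Let $S$ move points along $\Lambda$ by an irrational fraction of the perimeter. Extend $F=S\circ R$ to a continuous piecewise affine map of the plane.

Near $\Lambda$ we have $F^n=S^n\circ R$ for $n\ge1$, so $\Lambda$ is a robust attractor with bounded sensitivity. But a closed curve is not locally a graph over an open set of values of a fixed linear coordinate, since that coordinate attains a maximum. In this example the kink that arises when an orbit arrives at a corner is cancelled when it leaves. By Theorem 2, almost every change of gain and bias destroys this mechanism.

### 4.3 Smooth activation functions

Theorem 2 depends on piecewise linearity. The following is a routine application of classical results.

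**Proposition 1.** *Let $G(z)=Az+W\tanh(z)$ with $A=\frac1{\sqrt2}I$ and $W=\frac1{\sqrt2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For a positive-measure set of $(g,h)$, the map $gG+h$ has a circle as a robust attractor, and near it $0<\rho_{low}\le\|\partial z_T/\partial z_t\|\le\rho_{up}<\infty$ for all $T>t$.*

*Proof.* See Suppl. sect. 6.1.8. $\square$

## 5 Conclusions

In a ReLU RNN, gradients that neither vanish nor explode near a robust attractor occur only for exceptional parameters. Apart from coincidences among switching events, they are carried by a linear orthogonal subsystem. This gives a reason to impose such structure through the architecture or the loss function, as manifold attractor regularization does.

The results have three limits. They concern discrete time and constant input; in continuous time the phase of a limit cycle is neutral without any tuning. They are asymptotic, and give no growth rate for the unbounded gradients, which may remain usable over long finite horizons. Finally, they assume exponential attraction or noise tolerance. We have not determined whether Theorem 2 extends to sets that attract more slowly.

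## 6 Appendix

### 6.1 Supplementary text

In sects. 6.1.1–6.1.5, $\Lambda$ is a robust attractor with bounded sensitivity. We use the same $K$ in eqs. 3 and 4. The letter $C$ denotes constants that may change between occurrences, but do not depend on time or on the point of $\Lambda$. Itineraries of points of $\Lambda$ are two-sided and carry the product topology, and $\sigma$ is the left shift.

#### 6.1.1 *Recurrence and asymptotic phase*

We begin with standard consequences of equicontinuity and exponential attraction.

**Lemma 1.**

(a) *$F$ is a homeomorphism of $\Lambda$, and eq. 4 holds for all $n\in\mathbb Z$. Each $y\in\Lambda$ has a compact neighborhood $\Lambda'=F(\Lambda')$ in $\Lambda$ on which $F^{n_i}\to\mathrm{id}$ uniformly for some $n_i\to\infty$. Every orbit closure in $\Lambda$ is minimal.*

(b) *Each $y\in\Lambda$ has a neighborhood in $\mathbb R^M$ with a continuous map $R$ into $\Lambda$ such that*
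$$|F^nz-F^nRz|\le C\xi^n\operatorname{dist}(z,\Lambda),\qquad n\ge0. \tag{7}$$

(c) *Any $y',y''\in\Lambda$ close enough to $y$ are joined by a path in $\Lambda$ of diameter at most $C|y'-y''|$.*

*Proof.* (a) On a compact set $Y=F(Y)\subset\Lambda$ the forward iterates are equicontinuous. By the Arzelà–Ascoli theorem there are $l_i$ and $n_i\to\infty$ with $\sup_Y|F^{l_i+n_i}-F^{l_i}|\to0$. Since $F^{l_i}(Y)=Y$, we get $F^{n_i}\to\mathrm{id}$ uniformly on $Y$.

Any two points of $\Lambda$ lie in a common such $Y$. Hence $F$ is bijective on $\Lambda$, and at both points $F^{-n}=\lim_iF^{n_i-n}$. This extends eq. 4 to negative $n$.

Let $y\in Y$. For small $r$, the set $\{x\in\Lambda:\operatorname{dist}(x,Y)\le r\}$ is compact. It contains all iterates of a small neighborhood of $y$ in $\Lambda$. Take $\Lambda'$ to be the closure of their union.

Finally, if $F^{t_i}y\to y'$, then $F^{-t_i}y'\to y$ by eq. 4. So the orbit closure of $y$ is minimal.

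(b) Let $Y$ be the orbit closure of $y$. Decrease $r$ so that eq. 4 holds for any two points of $\Lambda$ within $r$ of the same point of $Y$. For $z$ close to $y$, put $\delta=\operatorname{dist}(z,\Lambda)$. Choose $x_n\in\Lambda$ with
$$|F^nz-F^nx_n|\le2K\xi^n\delta.$$
If $\delta=0$, then $z\in\Lambda$ by local compactness, and we take $x_n=z$.

Since $F$ is Lipschitz, $|F^{n+1}x_{n+1}-F^{n+1}x_n|\le C\xi^n\delta$. As long as $|x_n-y|\le r/(2K)$, both these points are within $r$ of $F^{n+1}y$. Eq. 4 at time $-(n+1)$ then gives $|x_{n+1}-x_n|\le C\xi^n\delta$. By induction this holds for all $n$ when $z$ is close enough to $y$. Thus $x_n$ converges to a point $Rz\in\Lambda$ with $|Rz-x_n|\le C\xi^n\delta$, and eq. 7 follows.

For every $n$ we also have
$$|Rz-Rz'|\le K|F^nRz-F^nRz'|\le C\xi^n+K|F^nz-F^nz'|.$$
Hence $R$ is continuous.

(c) Apply $R$ to the segment from $y'$ to $y''$ and use eq. 7 with $n=0$. $\square$

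#### 6.1.2 *Contracted and tangent directions*

For an itinerary $w$ define the linear space
$$E(w)=\{v\in\mathbb R^M:J_{n,0}v\to0\text{ as }n\to\infty\}.$$
It depends only on $(w_t)_{t\ge0}$. Moreover, $v\in E(w)$ if and only if $J_{w_0}v\in E(\sigma w)$.

For $y\in\Lambda$ let $\Phi^n$ be the one-sided directional derivative of $F^n$ at $y$. Thus $F^n(y+\varepsilon v)=y_n+\varepsilon\Phi^n(v)$ for small $\varepsilon>0$. If there is no contact at times $0,\dots,n-1$, then $\Phi^n=J_{n,0}$.

**Lemma 2.** *Let $y\in\Lambda$ have itinerary $w$.*

(a) *If there is no contact at times $t\ge0$, then for all $n\ge0$,*
$$\begin{gathered}\|J_{n,0}\|\le C,\qquad |J_{n,0}v|\le C\xi^n|v|\quad(v\in E(w)),\\ |J_{n,0}v|\ge C^{-1}\operatorname{dist}(v,E(w))\quad(v\in\mathbb R^M).\end{gathered} \tag{8}$$

(b) *If there is no contact at times $t<0$, then $\mathcal T_y$ is the linear space*
$$\mathcal T_y=\{v:\ v=J_{0,-n}v_n\text{ for all }n\ge0\text{, for some bounded sequence }(v_n)\}. \tag{9}$$
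*Every $v\in\mathcal T_y$ satisfies $\operatorname{dist}(y+\varepsilon v,\Lambda)=o(\varepsilon)$ as $\varepsilon\downarrow0$. Moreover, $\|J_{T,t}\|\le C$ for $t\le T\le0$, and*
$$\operatorname{dist}(J_{0,-n}v,\mathcal T_y)\le C\xi^n|v|\qquad(v\in\mathbb R^M). \tag{10}$$

*Proof.* Consider first an arbitrary $y\in\Lambda$ and $v\in\mathbb R^M$. Let $v'\in\mathcal T_y$ be a limit point of $(R(y+\varepsilon v)-y)/\varepsilon$ as $\varepsilon\downarrow0$. Eq. 7, together with eq. 4 at times $\pm n$, gives $\Phi^n(v')\in\mathcal T_{y_n}$ and
$$|\Phi^n(v)-\Phi^n(v')|\le C\xi^n|v|,\qquad K^{-1}|v'|\le|\Phi^n(v')|\le K|v'|. \tag{11}$$
Taking $n=0$ shows that $|v'|\le C|v|$, so $|\Phi^n(v)|\le C|v|$. Therefore all Jacobian products over stretches without contacts are bounded by $C$.

(a) If $v\in E(w)$, eq. 11 forces $v'=0$, which gives the second bound. For general $v$ we have $v-v'\in E(w)$, and therefore
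$$\operatorname{dist}(v,E(w))\le|v'|\le K\liminf_{T\to\infty}|J_{T,n}J_{n,0}v|\le C|J_{n,0}v|.$$

(b) Let $v=\lim(y^{(i)}-y)/\varepsilon_i\in\mathcal T_y$. A limit point $v_n$ of $(F^{-n}y^{(i)}-y_{-n})/\varepsilon_i$ satisfies $|v_n|\le K|v|$ and $J_{0,-n}v_n=v$.

Conversely, let $v=J_{0,-n}v_n$ with $(v_n)$ bounded. For fixed $n$ and small $\varepsilon$ we have $y+\varepsilon v=F^n(y_{-n}+\varepsilon v_n)$. By eq. 3, this point is within $K\xi^n\varepsilon|v_n|$ of $\Lambda$. Since $n$ is arbitrary, the distance is $o(\varepsilon)$.

Eq. 10 follows from eq. 11 applied at $y_{-n}$. $\square$

#### 6.1.3 *Counting itineraries*

Fix a compact set $Z\subset\mathbb R^M$ and a constant $K_1$. Call a word $(w_0,\dots,w_{n-1})$ *admissible for $(\theta,z_0)$* if it is an itinerary of $z_0$ at parameter $\theta$, the points $z_0,\dots,z_n$ lie in $Z$, and $\|J_{T,t}\|\le K_1$ for $0\le t\le T\le n$.

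**Lemma 3.** *Suppose that at parameter $\theta_0$ every forward orbit starting in $Z$ has at most $M$ contacts. For each $\epsilon>0$ there is a neighborhood $\mathcal U$ of $\theta_0$ such that only $O(e^{\epsilon n})$ words of length $n$ are admissible for some $(\theta,z_0)\in\mathcal U\times Z$.*

*Proof.* Let $S$ be the number of chambers, and choose $n_0$ with $S^M\le e^{\epsilon n_0/2}$. At $\theta_0$, each $z\in Z$ has at most $S^M$ itineraries of length $n_0$. Since chambers are closed, all itineraries of that length at nearby points and parameters are among these. By compactness there are $r>0$ and a bounded neighborhood $\mathcal U$ with the following property: any subset of $Z$ of diameter at most $r$ produces at most $S^M$ itineraries of length $n_0$, over all $\theta\in\mathcal U$ together.

Suppose a word of length $t\le n$ is admissible for both $(\theta,z_0)$ and $(\theta',z_0')$. Then
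$$z_{i+1}-z'_{i+1}=J_{w_i}(z_i-z_i')+(g-g')G(z_i')+h-h',$$
so
$$|z_t-z_t'|\le K_1|z_0-z_0'|+Cn|\theta-\theta'|.$$
Partition $\mathcal U\times Z$ into $O(n^{M+1})$ cells on which the right side is at most $r$. Within one cell, each admissible word has at most $S^M$ admissible extensions by up to $n_0$ symbols of any given length. The total count is $O(n^{M+1}S^{M\lceil n/n_0\rceil})=O(e^{\epsilon n})$. $\square$

#### 6.1.4 *Switching acts only on contracted directions*

In this section and the next, $\Lambda$ is also transversal.

Two chambers $\Omega_s,\Omega_{s'}$ are *adjacent across $H_j$* if $H_j$ is the only hyperplane that separates them. They then share a point of $H_j$ that lies on no other hyperplane. Continuity of $F$ near this point gives
$$J_{s'}-J_s=d\,u_j \tag{12}$$
for some column vector $d$.

An *adjacent pair at time $\tau$* consists of two itineraries of the same point that differ only at time $\tau$, where their chambers are adjacent. The chambers containing a given point are linked by adjacency, as one sees by following generic segments in a small ball around it. Since each orbit has finitely many contacts, any two itineraries of $y\in\Lambda$ are linked by a finite chain of adjacent pairs.

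Call $y\in\Lambda\cap H_j$ *simple* if it lies on no other hyperplane and its orbit has no contact at any time $t\ne0$.

**Lemma 4.** *Let $w$ be an itinerary of $y\in\Lambda$, and let $n\ge1$.*

(a) *Arbitrarily close to $y$ there are points of $\Lambda$ that follow $w$ without contacts for $|t|\le n$.*

(b) *Let $w,w'$ be an adjacent pair for $y$ at time 0, across $H_j$. Arbitrarily close to $y$ there are points of $\Lambda\cap\Omega_{w_0}\cap\Omega_{w_0'}$ that lie on no hyperplane except $H_j$ and follow $w$ without contacts for $0<|t|\le n$.*

(c) *Simple points are residual in $\Lambda\cap H_j$.*

(d) *Eq. 8 holds for all itineraries in $\Lambda$. If two of them agree for $0\le t<n$, the orthogonal projections onto their spaces $E$ differ by at most $C\xi^n$.*

*Proof.* Choose $t_0<-n$ earlier than all contacts of $y$. Condition (5) at $y_{t_0}$ has the following dual form. Given a vector $f_t$ for each contact $t$, there is $v\in\mathcal T_{y_{t_0}}$ with
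$$u_iJ_{t,t_0}v=u_if_t\qquad\text{whenever }y_t\in H_i.$$

(a) Let $f_t$ point from $y_t$ to an interior point of $\Omega_{w_t}$. For small $\varepsilon$, induction on $t$ shows that the orbit of $y_{t_0}+\varepsilon v$ equals $y_t+\varepsilon J_{t,t_0}v$ for $t_0\le t\le n$. It follows $w$ and stays at distance at least a constant times $\varepsilon$ from every hyperplane. By Lemma 2(b), $\Lambda$ contains a point $y_{t_0}+\varepsilon v+o(\varepsilon)$. Its image at time 0 has the required properties.

(b) Change $f_0$ so that it points to a common point of the two chambers that lies only on $H_j$. The orbit of $y_{t_0}+\varepsilon v$ now lies on $H_j$ at time 0. All its other distances to hyperplanes, for $t_0\le t\le n$, are at least a constant times $\varepsilon$. Hence there is $\delta_0>0$ such that orbits starting within $\delta_0\varepsilon$ of this point have the same strict signs $a_i(z_t)$, except possibly for $(i,t)=(j,0)$.

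By transversality, choose $v_1\in\mathcal T_{y_{t_0}}$ with $u_jJ_{0,t_0}v_1=1$. For small $\delta>0$, the set $\Lambda$ contains two points $y_{t_0}+\varepsilon(v\pm\delta v_1)+o(\varepsilon)$. At time 0 their orbits satisfy $a_j=\pm\delta\varepsilon+o(\varepsilon)$. If $\delta$ is small relative to $\delta_0$, Lemma 1(c) joins the two points by a path in $\Lambda$ within $\delta_0\varepsilon$ of $y_{t_0}+\varepsilon v$. Some point of this path lands on $H_j$ at time 0.

(c) Every point of $\Lambda\cap H_j$ has an adjacent pair across $H_j$ at time 0. Indeed, a nearby point of $H_j$ on no other hyperplane supplies the two chambers. By (b), the points whose only incidence with a hyperplane for $|t|\le n$ is with $H_j$ at time 0 are dense in $\Lambda\cap H_j$. They also form an open subset. Intersect over $n$.

(d) By (a) and Baire's theorem, points without any contact are dense in $\Lambda$. The conditions in (a) are open, so $w$ is a limit of itineraries of such points. Pass to a subsequence along which their spaces $E$ converge. The limiting space satisfies eq. 8 for $w$, and therefore equals $E(w)$.

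If $w$ and $\tilde w$ agree for $0\le t<n$, then by eq. 8 each unit vector $v\in E(w)$ has
$$\operatorname{dist}(v,E(\tilde w))\le C|J_{n,0}v|\le C^2\xi^n.$$
The same holds with the roles exchanged. $\square$

The next lemma is the central step.

**Lemma 5.** *Let $w,w'$ be an adjacent pair at time 0 across $H_j$, and write $J_{w_0'}-J_{w_0}=d\,u_j$. Then $d\in E(\sigma w)$.*

*Proof.* Put $\Gamma=\Lambda\cap H_j$. It is locally compact, hence a Baire space. Call $y\in\Gamma$ *two-sided* if its full orbit accumulates at $y$ both from $\{a_j>0\}$ and from $\{a_j<0\}$.

*Step 1: two-sided points are residual in $\Gamma$.* For $\delta>0$ consider the open subset
$$\Gamma_\delta^+=\{y\in\Gamma:\ |F^ny-y|<\delta\text{ and }a_j(F^ny)>0\text{ for some }n\in\mathbb Z\}.$$
We show that it is dense. By Lemmas 4(a) and 1(c), any point of $\Gamma$ is joined to $\{a_j>0\}$ by an arbitrarily small path in $\Lambda$. Keep only the part after the last zero of $a_j$. This gives a path $\gamma:[0,1]\to\Lambda$ with $\gamma(0)\in\Gamma$ and $a_j(\gamma(s))>0$ for $s>0$.

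By Lemma 1(a), choose a large $n$ such that $F^n$ is as close to the identity on $\gamma$ as we wish. In particular, it moves points by less than $\delta$, and $a_j(F^n\gamma(1))>0$. Since the orbit of $\gamma(0)$ has finitely many contacts, we may assume that $a_j(F^n\gamma(0))\ne0$.

If this number is positive, then $\gamma(0)\in\Gamma_\delta^+$. If it is negative, then $x=F^n\gamma(s)$ lies in $\Gamma$ for some $s>0$. In that case $a_j(F^{-n}x)>0$, so $x\in\Gamma_\delta^+$. This proves density. The same argument works for the opposite sign, and we intersect over $\delta=1,\frac12,\frac13,\dots$.

*Step 2: reduction to a minimal subshift.* By Step 1 and Lemma 4(b,c), the pair $(w,w')$ is a limit of pairs belonging to simple two-sided points, with the same two chambers at time 0. By the continuity in Lemma 4(d), we may assume that $w,w'$ themselves belong to a simple two-sided point $y$.

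Let $Y$ be the orbit closure of $y$. Each set $Y\cap H_i$ has empty interior in $Y$, since otherwise minimality would force infinitely many contacts. By Baire's theorem, $Y$ contains a point $y^*$ without contacts. Each finite part of its itinerary is followed by a nonempty open subset of $Y$, so it recurs with bounded gaps. The closure $X$ of the shifts of this itinerary is therefore a minimal subshift. Its elements are itineraries of points of $Y$.

The orbit of $y$ approaches $y$ from both sides of $H_j$. Hence each finite part of $w$, and each finite part of $w'$, is followed without contacts by a nonempty open subset of $Y$. The orbit of $y^*$ enters these sets. It follows that $w,w'\in X$.

*Step 3: an invariant norm.* For $x\in X$ let $Q_x=\mathbb R^M/E(x)$, with the quotient norm. The Jacobian induces an injective map $Q_x\to Q_{\sigma x}$. The dimension of $Q_x$ is continuous and nondecreasing along orbits, so it is constant by minimality. We obtain isomorphisms $\bar J_x^n:Q_x\to Q_{\sigma^nx}$ for all $n\in\mathbb Z$.

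These maps are uniformly bounded. For $n\ge0$ this follows from the first bound in eq. 8. For the inverses, note that for any $e\in E(\sigma^nx)$,
$$\operatorname{dist}(v,E(x))\le C\liminf_{T\to\infty}|J_{T,n}(J_{n,0}v-e)|\le C^2|J_{n,0}v-e|.$$

Define
$$\nu_x(v)=\sup_{n\in\mathbb Z}\|\bar J_x^n[v]\|.$$
This is a seminorm with kernel $E(x)$. It satisfies $\nu_x(v)\le C|v|$ and $\nu_{\sigma x}(J_{x_0}v)=\nu_x(v)$.

For fixed $v$, the function $x\mapsto\nu_x(v)$ is a supremum of continuous functions. It is therefore lower semicontinuous, and its continuity points are residual. Apply this to a countable dense set of vectors. Since the seminorms are uniformly Lipschitz in $v$, we find $x^*\in X$ such that $\nu_x\to\nu_{x^*}$ uniformly on bounded sets as $x\to x^*$.

By minimality, $\sigma^nw\to x^*$ along a sequence $n\to\infty$. Since $w$ and $w'$ differ in one place, $\sigma^nw'\to x^*$ along the same sequence. The bounded matrices $J_{n,1}$ are the same for both itineraries. Invariance therefore gives
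$$\nu_{\sigma w}=\nu_{\sigma w'}=:\nu.$$
Apply the same argument along a sequence $n\to-\infty$, using the bounded vectors in eq. 9. It gives $\nu_w=\nu_{w'}$ on $\mathcal T_y$. Consequently,
$$\nu(J_{w_0}v)=\nu(J_{w_0'}v),\qquad v\in\mathcal T_y. \tag{13}$$

*Step 4: excluding shears and reflections.* Define $L,L':\mathcal T_y\to Q_{\sigma w}$ by $Lv=[J_{w_0}v]$ and $L'v=[J_{w_0'}v]$. We claim that $L$ is an isomorphism.

If $Lv=0$, the vectors $v_n$ in eq. 9 lie in $E(\sigma^{-n}w)$. Then $|v|\le C\xi^n|v_n|\to0$, so $L$ is injective. By Step 3, each class in $Q_w$ contains vectors $J_{0,-n}v_n$ with $(v_n)$ bounded. By eq. 10, the class lies in the closure of the image of $\mathcal T_y$, and hence in that image. So $L$ is surjective.

Put $e=L^{-1}[d]$ and suppose that $e\ne0$. By eq. 13,
$$L^{-1}L'=I+e\,u_j$$
is an isometry of $\mathcal T_y$ for the norm $\nu\circ L$. Its eigenvalue $1+u_je$ is thus $\pm1$. By transversality, $u_j$ does not vanish on $\mathcal T_y$. If $u_je=0$, the powers $I+ne\,u_j$ would be unbounded. Hence $u_je=-2$ and $L'e=-Le$.

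The vectors $\pm e$ point to opposite sides of $H_j$. Let $f$ be the one that points into $\Omega_{w_0'}$. Then
$$\Phi^n(f)-\Phi^n(-f)=J_{n,1}(J_{w_0'}f+J_{w_0}f)\longrightarrow0,$$
because $L'f+Lf=0$. But $\Lambda$ contains points $y\pm\varepsilon f+o(\varepsilon)$. Eq. 4 at time $-n$ therefore gives $|\Phi^n(f)-\Phi^n(-f)|\ge2|f|/K$ for every $n$. This contradiction shows that $e=0$, that is, $d\in E(\sigma w)$. $\square$

#### 6.1.5 *Proof of Theorem 1*

Let $w,w'$ be an adjacent pair at time $\tau$. If $\tau<0$, then $E(w)=E(w')$ by definition. If $\tau\ge0$, Lemma 5 shows that their two products $J_{\tau+1,0}$ differ by a matrix with range in $E(\sigma^{\tau+1}w)$. Again $E(w)=E(w')$.

Thus all itineraries of $y\in\Lambda$ give the same space $E(y)$. If $y^{(i)}\to y$, every limit of itineraries of the $y^{(i)}$ is an itinerary of $y$. By Lemma 4(d), the map $y\mapsto E(y)$ is continuous.

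Condition (5) allows at most $M$ contacts on each orbit in $\Lambda$. We may therefore apply Lemma 3 with $Z=\Lambda'$ from Lemma 1(a), and with $K_1$ from eq. 8. Together with Lemma 4(d), it covers $E(\Lambda')$ by $O(e^{\epsilon n})$ sets of diameter $O(\xi^n)$. Choose $\epsilon$ with $e^\epsilon\xi<1$. Then $E(\Lambda')$ has one-dimensional Hausdorff measure zero, so its connected subsets are points. By Lemma 1(c), $E$ is locally constant on $\Lambda$. Let $E_0$ be its value on $\Lambda_0$.

The components of $\Lambda$ are relatively open by Lemma 1(c), and $F$ permutes them. Recurrence gives $p\ge1$ with $F^p(\Lambda_0)=\Lambda_0$. Let $P:\mathbb R^M\to\mathbb R^k$ be a linear surjection with kernel $E_0$. For $y\in\Lambda_0$ the product $J_{p,0}$ preserves $E_0$, so
$$PJ_{p,0}=O(y)P$$
for a unique matrix $O(y)$. By Lemma 5, this matrix does not depend on the itinerary of $y$.

Every itinerary of length $p$ of a point $z\in\mathbb R^M$ near $y$ is also one of $y$. Therefore $O(y)$ is locally constant, hence equal to a single matrix $O$ on $\Lambda_0$, and
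$$PF^p(z)-PF^p(y)=OP(z-y)$$
for $z$ near $y$. On a connected neighborhood of $\Lambda_0$ we obtain $PF^p(z)=OPz+b$ with constant $b$.

By eq. 8, the powers $O^n$ are bounded above and below, as in Step 3 of Lemma 5. So $O$ lies in a compact matrix group and is orthogonal in a suitable basis. The map $m\mapsto Om+b$ has a bounded orbit, and a limit of averages along this orbit is a fixed point. Moving that point to the origin gives eq. 6. The $c$-directions form $E_0$, which is contracted by eq. 8.

It remains to prove the graph property. Fix $y\in\Lambda_0$ and a large $n$. For $y',y''\in\Lambda_0$ near $y$, integration along the segment shows that $F^ny'-F^ny''$ is a convex combination of vectors $J_{n,0}(y'-y'')$, taken over itineraries of $y$. Hence
$$K^{-1}|y'-y''|\le|F^ny'-F^ny''|\le C|P(y'-y'')|+C\xi^n|y'-y''|.$$
For $n$ large enough, this shows that $P$ is bi-Lipschitz on $\Lambda_0$ near $y$.

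For $z\in\mathbb R^M$ near $y$, the $F^p$-orbits of $z$ and $Rz$ stay close to the compact orbit closure of $y$. So eq. 6 applies along both. They approach each other by eq. 7, while the distance between their $m$-coordinates is constant. Hence $PRz=Pz$. It follows that $P$ maps every neighborhood of $y$ in $\Lambda_0$ onto a neighborhood of $Py$, which proves the graph property.

If $k=0$, then $\Lambda_0$ is a single periodic point. Its orbit has finitely many contacts, hence none, and its Jacobians tend to zero. It is a stable cycle. $\square$

#### 6.1.6 *Proof of Theorem 2*

We first show that transversality can fail only on a parameter set of dimension at most $M$. Both lemmas below continue a switching condition to $g=0$, where its dependence on $h$ is explicit.

**Lemma 6.** *Let $\mathcal N_1$ be the set of $\theta$ for which some forward orbit has more than $M$ contacts. Then $\mathcal N_1$ lies in a countable union of zero sets of nonzero polynomials.*

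*Proof.* Fix times $0\le t_0<\dots<t_M$, hyperplanes $H_{j_0},\dots,H_{j_M}$, and an itinerary up to time $t_M$. There are countably many choices. The $M+1$ row vectors $u_{j_i}B_{t_i,0}$ satisfy a nontrivial relation with coefficients $\beta_i$ independent of $\theta$. Let $l$ be the largest index with $\beta_l\ne0$. Then $t_l\ge1$, since $u_{j_0}\ne0$.

Compute $z_t$ from the affine branches prescribed by the itinerary. The expression
$$\sum_{i\le l}\beta_i\,g^{t_l-t_i}a_{j_i}(z_{t_i})$$
does not depend on $z_0$, and is a polynomial in $(g,h)$. At $g=0$ it equals $\beta_la_{j_l}(h)$, so it is nonzero. It vanishes whenever the prescribed contacts occur. $\square$

We also need a standard fact on holomorphic functions.

**Lemma 7.** *Let $\mathcal F$ be a uniformly bounded family of holomorphic functions on $|g|<\rho$ whose closure, for locally uniform convergence, does not contain zero. Let $\rho'<\rho$. There are $C$ and $D\ge1$ such that, for every $q\in\mathcal F$ and $\delta\in(0,1)$, the set $\{|g|\le\rho':|q(g)|\le\delta\}$ is covered by $D$ discs of radius $C\delta^{1/D}$.*

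*Proof.* Choose $\rho'<\rho''<\rho$. By the theorems of Montel and Hurwitz, each $q\in\mathcal F$ has at most $D$ zeros $g_i$ in $|g|\le\rho''$, counted with multiplicity, for some fixed $D$. The quotients $q/\prod_i(g-g_i)$ are uniformly bounded by the maximum principle. They have no zeros in this disc, and zero is not a limit of them. By Hurwitz's theorem they are uniformly bounded away from zero on $|g|\le\rho'$. The claim follows. $\square$

**Lemma 8.** *Let $\mathcal N_2$ be the set of $\theta$ for which there are $\ell\ge0$, a bounded orbit $(y_t)_{t\le\ell}$ with itinerary $w$, and covectors $\eta_t\in N(y_t)$ for $0\le t\le\ell$, not all zero, such that*

- *$\sup_{t\le T\le0}\|J_{T,t}\|<\infty$, and*
- *$\eta J_{0,-n}$ tends to zero exponentially, where $\eta=\sum_{t=0}^\ell\eta_tJ_{t,0}$.*

*Then $\mathcal N_2$ has Hausdorff dimension at most $M$.*

*Proof.* Put $\tilde\eta_t=g^t\eta_t$, so that $\eta=\sum_t\tilde\eta_tB_{t,0}$, and normalize $\max_t|\tilde\eta_t|=1$. By taking a countable union, we may fix the following data:

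- the integer $\ell$, the symbols $w_0,\dots,w_{\ell-1}$, and the sets $I_t=\{j:y_t\in H_j\}$ for $0\le t\le\ell$;
- constants $K_1$ and $\xi_1\in(0,1)$ such that $|y_t|\le K_1$, $\|J_{T,t}\|\le K_1$ for $t\le T\le0$, and $|\eta J_{0,-r}|\le K_1\xi_1^r$ for $r\ge0$;
- a box $\mathcal B=[g_1,g_2]\times[-K_1,K_1]^M$ containing $\theta$, with $g_1>0$ and $\lambda:=\xi_1g_2/g_1<1$.

Let $\mathcal E\subset\mathcal B$ be the corresponding set of parameters. Constants below may depend on these data, but not on $n$ or on the word $\omega$.

*Step 1: one polynomial for each word.* Let $\omega=(w_{-n},\dots,w_{-1})$ occur for some $\theta\in\mathcal E$. Fix one tuple $(\tilde\eta_t)$ that occurs together with $\omega$, and set
$$\gamma_i=\sum_{t=\max(i,0)}^\ell\tilde\eta_tB_{t,i},\qquad -n\le i\le\ell.$$
For $0\le i\le\ell$ these vectors are bounded. They satisfy $\gamma_\ell=\tilde\eta_\ell$ and $\gamma_i-\gamma_{i+1}B_{w_i}=\tilde\eta_i$ for $0\le i<\ell$. Also $\gamma_{-r}=\eta B_{0,-r}$. Therefore
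$$\max_{0\le i\le\ell}|\gamma_i|\ge C^{-1},\qquad |\gamma_{-r}|\le K_1(\xi_1/g_1)^r\quad(0\le r\le n). \tag{14}$$

Let $\alpha_t$ be the affine function with linear part $\tilde\eta_t$ that vanishes on $\bigcap_{j\in I_t}H_j$. If $I_t$ is empty, take $\alpha_t=0$. For arbitrary $\theta$ and $x$, define $x_{-n}=x$ and $x_{t+1}=g(B_{w_t}x_t+b_{w_t})+h$. Expanding this recursion gives
$$\sum_{t=0}^\ell g^{\ell-t}\alpha_t(x_t)=g^{\ell+n}\gamma_{-n}x+p_\omega(g,h), \tag{15}$$
where
$$p_\omega(g,h)=\sum_{i=-n+1}^\ell g^{\ell-i}\gamma_i\,(h+g\,b_{w_{i-1}})+\sum_{t=0}^\ell g^{\ell-t}\alpha_t(0).$$

Now take any $\theta\in\mathcal E$ whose orbit has the past word $\omega$. It need not be the parameter from which $(\tilde\eta_t)$ was chosen. With $x=y_{-n}$, every term on the left of eq. 15 vanishes, because the sets $I_t$ are fixed. By eq. 14,
$$|p_\omega(\theta)|\le C\lambda^n. \tag{16}$$

*Step 2: covering the solutions of eq. 16.* The polynomial $p_\omega$ is affine in $h$, with linear part
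$$q_\omega(g)=\sum_{i=-n+1}^\ell g^{\ell-i}\gamma_i.$$
Choose $g_2<\rho<g_1/\xi_1$. By eq. 14, $q_\omega$ and $p_\omega(\cdot,h)$ are bounded on the complex disc $|g|<\rho$, uniformly in $n$, $\omega$ and $h\in[-K_1,K_1]^M$. In particular, the $p_\omega$ are uniformly Lipschitz on $\mathcal B$. Also by eq. 14, some component of $q_\omega$ has a Taylor coefficient of order at most $\ell$ that is bounded away from zero. Lemma 7 applies to the family of these components.

Fix $\beta\in(0,1)$ and put $\delta=\lambda^n$. By Lemma 7, the part of $\mathcal B$ where $|q_\omega(g)|\le\delta^\beta$ is covered by $O(\delta^{-M\beta/D})$ cubes of side $\delta^{\beta/D}$.

For the remaining part, divide $[g_1,g_2]$ into $O(\delta^{-1})$ intervals of length at most $\delta$. Suppose an interval contains $g'$ with $|q_\omega(g')|>\delta^\beta$. Every solution of eq. 16 over this interval satisfies $|p_\omega(g',h)|\le C\delta$. So $h$ lies in a fixed slab of width $O(\delta^{1-\beta})$. Altogether, $O(\delta^{-M-\beta})$ cubes of side $\delta$ cover these solutions.

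Let $s=M+2\beta$. For each word $\omega$, the sum of the $s$-th powers of the side lengths is
$$O\big(\delta^{2\beta^2/D}+\delta^\beta\big)=O(e^{-2\epsilon n}), \tag{17}$$
where $\epsilon>0$ depends only on $\beta$ and the fixed data.

*Step 3: summing over words.* Let $\theta_0\in\mathcal E\setminus\mathcal N_1$. Apply Lemma 3 with this $\epsilon$ and with $Z$ the closed ball of radius $K_1$. For a neighborhood $\mathcal U$ of $\theta_0$, only $O(e^{\epsilon n})$ words $\omega$ occur for parameters in $\mathcal E\cap\mathcal U$. Letting $n\to\infty$ in eq. 17 shows that $\mathcal E\cap\mathcal U$ has $s$-dimensional Hausdorff measure zero.

Countably many such neighborhoods cover $\mathcal E\setminus\mathcal N_1$, and $\mathcal N_1$ has dimension at most $M$ by Lemma 6. Since $\beta$ is arbitrary, the lemma follows. $\square$

We can now prove Theorem 2. Let $\mathcal N_3$ be the set of $\theta$ for which some product $g^pB_{s_p}\cdots B_{s_1}$ with $p\ge1$ has an eigenvalue of modulus 1. Only countably many gains have this property. Hence
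$$\mathcal N=\mathcal N_1\cup\mathcal N_2\cup\mathcal N_3$$
has Hausdorff dimension at most $M$.

Let $\theta\notin\mathcal N$, and let $\Lambda$ be a robust attractor with bounded sensitivity. Since $\theta\notin\mathcal N_1$, each orbit in $\Lambda$ has at most $M$ contacts. Suppose that condition (5) fails at $y$, so that a covector $\eta=\sum_t\eta_tJ_{t,0}$ vanishes on $\mathcal T_y$. The orbit of $y$ is bounded. By Lemma 2(b), its past Jacobian products are bounded, and eq. 10 gives $|\eta J_{0,-n}|\le C\xi^n|\eta|$. This would put $\theta$ in $\mathcal N_2$. Hence $\Lambda$ is transversal.

Apply Theorem 1 to any component of $\Lambda$. The matrix $O$ is induced by $J_{p,0}$ on a quotient space, so its eigenvalues are eigenvalues of $J_{p,0}$. They have modulus 1. Since $\theta\notin\mathcal N_3$, we must have $k=0$. Every component is therefore a point of a stable cycle. $\square$

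#### 6.1.7 *Proofs of the corollaries*

*Corollary 2.1.* Suppose the Jacobians are bounded by $K$ on a neighborhood of $\Lambda$. Then $\Lambda$ has bounded sensitivity, and it remains to derive eq. 3. Let $z$ be close to $\Lambda$, let $y\in\Lambda$ be a nearest point, and put $\delta=|z-y|$. For a fixed $n\ge2LK$, the sequence
$$x_t=F^t\big(y+\tfrac tn(z-y)\big),\qquad 0\le t\le n,$$
starts in $\Lambda$, ends at $F^nz$, and satisfies $|x_{t+1}-F(x_t)|\le K\delta/n$. Noise tolerance gives $\operatorname{dist}(F^nz,\Lambda)\le\delta/2$. At intermediate times the distance is at most $K\delta$. Iteration gives eq. 3.

By Theorem 2, $\Lambda$ is a union of stable cycles. Its points are isolated in $\Lambda$, so compactness makes it finite. Jacobians vanish exponentially near each stable cycle. $\square$

*Corollary 2.2.* Let $\Lambda$ be the limit set, and suppose that $\|J_{T,t}\|\le K$ along an itinerary of the orbit. Fix $n$. Each $y\in\Lambda$ is a limit of orbit points that all follow the same word of length $n$, and $y$ follows this word too. So on $\Lambda$ the map $F^n$ is a continuous selection from finitely many $K$-Lipschitz affine maps. It is therefore $K$-Lipschitz with respect to arc length along every rectifiable path in $\Lambda$.

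Nearby points $y,y'$ of a compact Lipschitz submanifold are joined in it by a path of length at most $C|y-y'|$. Hence $\Lambda$ has bounded sensitivity. By Theorem 2 it is a union of stable cycles, which is impossible in positive dimension. $\square$

*Corollary 2.3.* Consider the set of $(A,W,h)$ for which eq. 1 satisfies one of the three conditions defining $\mathcal N$. Each condition is a countable union of closed conditions. To see this, fix the finite combinatorial data and the bounds, normalize the covectors, and pass to subsequences of orbits and itineraries. The set is therefore Borel.

By Theorem 2, for each fixed $(A,W)$ it contains $(gA,gW,h)$ only for a null set of $(g,h)$. Integration in polar coordinates on the space of weights shows that it has Lebesgue measure zero. $\square$

#### 6.1.8 *Proof of Proposition 1*

For $h=0$ and $\zeta=z_1+iz_2$, the map is
$$\zeta\mapsto g\Big(e^{i\pi/4}\zeta-\frac{i}{\sqrt2}\Big(\frac{|\zeta|^2\zeta}{4}+\frac{\bar\zeta^3}{12}\Big)\Big)+O(|\zeta|^5).$$
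The term $\bar\zeta^3$ is nonresonant near $g=1$. Removing it gives the normal form
$$\zeta\mapsto ge^{i\pi/4}\zeta\Big(1-\frac{1+i}{8}|\zeta|^2\Big)+O(|\zeta|^5).$$
This is a supercritical Neimark–Sacker bifurcation (Kuznetsov, 2004, Ch. 4). For small $\mu=g-1>0$ there is an invariant circle with $|\zeta|^2=8\mu+o(\mu)$. Its rotation angle is $\pi/4-\mu+o(\mu)$. The normal multiplier is $1-2\mu+o(\mu)$, and the tangential multiplier is $1+o(\mu)$.

For small $\mu$ the circle is thus $r$-normally attracting with $r=6$. Such a circle is $C^r$, persists under perturbation with $C^r$ dependence on parameters, and attracts nearby orbits exponentially with asymptotic phase (Hirsch et al., 1977). Fix a compact interval of these gains whose endpoints have different rotation numbers. For every small $h$ we obtain a $C^1$ path of $C^3$ circle diffeomorphisms with nonconstant rotation number.

By the theorem of Herman (1977), a positive-measure set of parameters on any such path gives maps that are $C^1$ conjugate to irrational rotations. At these parameters the Jacobian products on the circle are bounded above and below. Along a nearby orbit, the Jacobians differ from those along its asymptotic orbit on the circle by a sequence with small sum. The products therefore stay uniformly close, and the two-sided bound persists. Fubini's theorem completes the proof. $\square$
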